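# How Much Memory Does Anderson Mixing Need? Lower Bounds for Linear-Span Methods with Inexact Products

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact arithmetic, one stored vector pair lets Anderson mixing match its full-memory form on strongly convex quadratics. We ask how much memory a linear system needs when each matrix-vector product has a relative error $\eta$. We consider all methods that store $m$ vectors, combine them linearly with arbitrary coefficients, and apply the matrix but not its transpose. If the matrix consists of sufficiently many copies of one block, adversarial errors limit every such method to the rate given by the Green function of the $\eta$-pseudospectrum.

This yields nonsymmetric systems of condition number 2 and dimension $d=O(m\log^2(1/\eta))$ on which no such method ever brings the relative residual below $1-4\eta$. Full-memory GMRES reaches $4\eta\sqrt d$ within $d$ products if $\eta\sqrt d\le1/4$. It also yields positive definite systems of condition number at most $\kappa$ on which, for fixed $m$ and $\eta=\kappa^{-2}$, limited memory needs $\Omega(\sqrt\kappa)$ products and full memory needs $O(\log^3\kappa)$. Up to a factor 16 in $\eta$, a memory size independent of the number of copies suffices exactly when the pseudospectrum does not separate zero from infinity. A nearly quadratic gap remains under independent random errors confined to one block of coordinates.

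## 1 Introduction

Anderson mixing (AM) [1] speeds up a fixed-point iteration by extrapolating from stored iterates and residuals. On a linear system $Ax=b$, its full-memory form is essentially GMRES [2, 3], and its storage grows at every step. Wei, Bao, Liu and Yang [4] showed that this growth is avoidable when $A$ is symmetric positive definite (SPD). Their method, Min-AM, keeps one vector pair and is essentially equivalent to the full-memory Type-I AM. They list nonsymmetric Jacobians as a limitation, because equivalent short recurrences generally do not exist in that case.

This leaves two questions. First, the known obstruction for nonsymmetric matrices [7] concerns exact optimality. Could some other limited-memory method be nearly as good as GMRES? Second, the equivalence for SPD matrices is an identity in exact arithmetic, whereas products are perturbed in practice by rounding, inner iterations or a changing Jacobian. Could some limited-memory method keep the equivalence under small perturbations?

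Under the usual normwise error model, we answer both questions negatively for all linear-span methods that do not use $A^{\mathrm T}$. Our contributions are as follows.

1. We prove a pseudospectral lower bound for matrices made of sufficiently many copies of one block. It holds under adversarial errors for all iteration counts, including those far beyond the dimension (Theorem 1).
2. We construct nonsymmetric systems on which such errors make every method of memory size $m$ stagnate forever. Their dimension can be $O(m)$ (Theorem 2). We locate the error level at which this obstruction appears, up to a factor 16 (Theorem 3).
3. We construct SPD systems of dimension $m\cdot\mathrm{polylog}(\kappa/\eta)$ on which such errors prevent any improvement in the order of the classical $\sqrt\kappa$ rate (Theorem 4).
4. We prove a nearly quadratic separation for a fixed distribution of independent errors (Theorem 5). We also extend the adversarial bounds, in a larger ambient dimension, to methods that use a bounded number of auxiliary vectors (Theorem 6).

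## 2 Related work

Short-term recurrence variants of AM were developed in [4, 5], and restarted variants were analyzed locally in [6]. The Faber–Manteuffel theorem [7, 8] characterizes the matrices whose orthogonal Krylov bases obey a short recurrence. It does not limit non-optimal methods. In exact arithmetic, sketching combined with a second pass can give quasi-optimal approximations with few stored vectors [9].

GMRES tolerates rounding and inexact products [12, 13]. Greenbaum [10] showed that finite precision conjugate gradients (CG) behave like exact CG on a larger matrix with clustered eigenvalues. Our main lemma is inspired by that picture but runs in the opposite direction, and it applies to every method in our class. Musco, Musco and Sidford [11] found polylogarithmically many clusters on which residual polynomials need degree $\Omega(\kappa^{1/5})$. Theorem 4 borrows their idea of placing clusters at all scales. It reaches the exponent $1/2$ with more clusters, and it bounds algorithms as well as polynomials.

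Pseudospectra are a standard source of upper bounds for GMRES [15], and they can have holes [17]. Spectra that surround the origin are a classical obstacle to polynomial iteration [16]. Resisting oracles [18], adversarial preconditioners [14] and recent matrix-vector lower bounds [19, 20] limit methods regardless of their memory, so they do not separate limited from full memory. Memory-query tradeoffs are known for nonsmooth convex and feasibility problems, in a more general model that counts bits [21, 22, 23]. Lower bounds for fixed windows are known for non-quadratic functions [24]. We know of no earlier result that rules out convergence of all limited-memory linear-span methods on a linear system that full memory solves.

## 3 Methodology

### 3.1 Preliminaries

We solve $Ax=b$ with $A\in\mathbb R^{d\times d}$, $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. Vector norms are Euclidean, and $\log$ is the natural logarithm.

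**Definition 1.** A *method of memory size $m$* starts from $W_0=\mathrm{span}\{b\}$. At step $n=0,1,\dots$ it chooses $y_n\in W_n$, receives $a_n=Ay_n+e_n$, and keeps a subspace $W_{n+1}$ such that

$$b\in W_{n+1}\subseteq W_n+\mathrm{span}\{a_n\},\qquad \dim W_{n+1}\le m. \tag{1}$$

Its output after $n$ products is any $x_n\in W_n$. Its choices may be random and may depend arbitrarily on $A$, $b$ and the entire past. The errors are *$\eta$-admissible* if $\|e_n\|\le\eta\|y_n\|$ for all $n$.

Only vectors are counted, and scalar information is free. The class contains limited-memory AM, Min-AM and the usual transpose-free Krylov methods (Appendix A).

We say that the errors *can force* a property if some rule selects an admissible $e_n$ from $W_0,y_0,\dots,W_n,y_n$ so that the property holds in every run of every method of memory size $m$. For a deterministic method, the rule produces one fixed sequence of errors.

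Since $\|x\|\le\kappa(\|b\|+\|b-Ax\|)$, we have

$$\|b-Ax\|+\eta\|x\|\ge\theta\|b\|\quad\Longrightarrow\quad \frac{\|b-Ax\|}{\|b\|}\ge\frac{\theta-\kappa\eta}{1+\kappa\eta}. \tag{2}$$

Our benchmark is GMRES, the orthogonalized counterpart of full-memory AM. The following fact is standard [12].

**Proposition 1.** *If $\kappa\eta\sqrt d\le1/2$, then under any $\eta$-admissible errors GMRES reaches $\|b-Ax\|\le2\kappa\eta\sqrt d\,\|b\|$ within $d$ products.*

**Remark 1.** No separation is possible in this model when $\eta=0$. Horner's rule then produces every Krylov vector with memory size two.

### 3.2 The basic lower bound

For $B\in\mathbb R^{\ell\times\ell}$ and $0<\eta<\sigma_{\min}(B)$, define the pseudospectrum

$$\Lambda_\eta(B)=\{z\in\mathbb C:\sigma_{\min}(B-zI)\le\eta\}.$$

Let $\Omega$ be the component of its complement that contains 0. If $\Omega$ is unbounded, let $g$ be its Green function with pole at infinity. Otherwise let $g=0$. Set

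$$\rho_\eta(B)=e^{-g(0)}.$$

We identify $\mathbb R^{\ell w}$ with the $\ell\times w$ matrices, so that $B\otimes I_w$ acts by $X\mapsto BX$. Then $\sigma_\ell(b)$ denotes the $\ell$-th singular value of $b$.

**Theorem 1.** *Suppose that $\|B\|\le1$, $0<\eta<\sigma_{\min}(B)$, and $A=B\otimes I_w$ with $w\ge(m+1)\ell$. Write $\rho=\rho_\eta(B)$.*

*(i) For every $b$, $\eta$-admissible errors can force*

$$\|b-Ax_n\|+\eta\|x_n\|\ge\rho^{n+1}\sigma_\ell(b)\quad\text{for all }n\ge0.$$

*(ii) There is a unit vector $b$ for which they can force*

$$\|b-Ax_n\|+\eta\|x_n\|\ge\rho^{n+1}\quad\text{for all }n\ge0. \tag{3}$$

*If $B$ is diagonal, (ii) holds as soon as $w\ge m+1$.*

The idea is that the rows of $m$ stored vectors occupy at most $m\ell$ directions of $\mathbb R^w$. Errors can be sent into unoccupied directions, and a direction can be reused once the method has discarded it. In this way a fixed finite matrix imitates any small perturbation of infinitely many copies of $B$, for unlimited time.

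**Remark 2.** We have $\sigma_\ell(b)>0$ for almost every $b$. Exact multiplicities are not needed either. If $\|A'-A\|\le\eta$, the same answers are $2\eta$-admissible for $A'$, and both bounds hold for $A'$ with $2\eta$ on the left.

### 3.3 The nonsymmetric case

**Theorem 2.** *Let $m\ge1$, $\kappa>1$ and $0<\eta<1/\kappa$. There is a system with $\|A\|=1$, $\|A^{-1}\|=\kappa$ and*

$$d\le16(m+1)\left(\frac{\log(2/\eta)}{\log\kappa}\right)^2$$

*on which $\eta$-admissible errors can force*

$$\|b-Ax_n\|\ge\frac{1-\kappa\eta}{1+\kappa\eta}\,\|b\|\quad\text{for all }n\ge0. \tag{4}$$

**Remark 3.** For $\eta\le1/2$ and $\kappa=\eta^{-1/2}$, we get $d\le256(m+1)$. Guaranteed progress therefore requires a constant fraction of the full memory.

As an example, take $\eta=2^{-53}$, $\kappa=2^{12}$ and $m=99$, so that $d=25600$. GMRES is guaranteed a relative residual below $10^{-10}$. No method of memory size 99 is guaranteed to get below $1-10^{-12}$, however long it runs.

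To describe when this obstruction occurs, define

$$\eta_*(B)=\sup_\gamma\,\min_{z\in\gamma}\sigma_{\min}(B-zI),$$

where $\gamma$ ranges over paths from 0 to infinity. This is the level at which the pseudospectrum first blocks every such path.

**Theorem 3.** *Suppose that $\|B\|\le1$, $\kappa=\|B^{-1}\|$ and $0<\eta<1/\kappa$. Consider the matrices $A=B\otimes I_w$.*

*(i) If $\eta\ge\eta_*(B)$ and $w\ge(m+1)\ell$, there is a $b\ne0$ for which $\eta$-admissible errors can force (4).*

*(ii) If $\eta<\eta_*(B)/16$, there is a method whose memory size and coefficients depend only on $B$ and $\eta$, and which reaches $\|b-Ax\|\le2\kappa\eta\|b\|$ for every $w$, every $b$ and all $\eta$-admissible errors.*

**Remark 4.** For symmetric $B$, the imaginary axis gives $\eta_*(B)=\sigma_{\min}(B)$, so case (i) never occurs. For the blocks used in Theorem 2, $\eta_*(B)$ is exponentially small in $\ell$ at a fixed condition number.

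### 3.4 The strongly convex quadratic case

Symmetry rules out this permanent stagnation. It does not preserve the equivalence between limited and full memory.

**Theorem 4.** *Let $m\ge1$, $\kappa\ge60$ and $0<\eta<1/\kappa$. There are an SPD matrix $A$ with spectrum in $[1/\kappa,1]$ and a unit vector $b$, in dimension*

$$d\le(m+1)\log\kappa\,\log^2(1/\eta),$$

*for which $\eta$-admissible errors can force*

$$\|b-Ax_n\|+\eta\|x_n\|\ge\exp\left(-\frac{42(n+1)}{\sqrt\kappa}\right)\quad\text{for all }n\ge0. \tag{5}$$

**Remark 5.** Fix $m$, take $\eta=\kappa^{-2}$, and let $\kappa\to\infty$. GMRES reaches a relative residual $o(1)$ in $O(\log^3\kappa)$ products. By (2) and (5), every method of memory size $m$ needs $\Omega(\sqrt\kappa)$ products to halve the residual.

Each error can be written as $e_n=E_ny_n$, where $E_n$ is a scaled reflection with $\|E_n\|\le\eta$. The gap therefore persists when every answer is an exact product with a nearby SPD matrix.

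### 3.5 The stochastic case

The errors above adapt to the stored vectors. A polynomial gap remains for errors that do not.

**Theorem 5.** *Let $0<\eta<1$, let $w$ be a positive integer, and put $\ell=2\lceil\log_2(w/\eta)\rceil$ and $d=2w\ell$. Suppose that $w\ge\max\{4m+12,\ell\}$. Let $e_n=\eta\|y_n\|\,\omega_n$, where the $\omega_n$ are independent and uniform on the unit sphere of the last $d/2$ coordinates.*

*There is a system with $\|A\|=1$ and $\|A^{-1}\|=4$ such that every method of memory size $m$ satisfies*

$$\Pr\left\{\|b-Ax_n\|\le\tfrac13\|b\|\text{ for some }n\le\frac{d^2}{32\ell}\right\}\le256\,\ell\,e^{-d/6}.$$

If $\eta\sqrt d\le1/24$, GMRES reaches this accuracy within $d$ products by Proposition 1.

### 3.6 Methods with auxiliary vectors

Some methods also place coordinate vectors or random vectors in memory. Given a finite set $\mathcal D$, a *load* is the update (1) with an adaptively chosen element of $\mathcal D$ in place of $a_n$. The number of loads must be limited, since free scalars and a complete basis allow a method to write down the solution.

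**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $(A,b)$ be a system from Theorem 1(ii), with dimension $d$, $\|A^{-1}\|\le\kappa$ and $\eta\le1/4$. Let $\mathcal D\subset\mathbb R^N$ be finite, with $|\mathcal D|\ge2$ and*

$$N\ge C\eta^{-2}(d+T\log|\mathcal D|).$$

*Choose $U\in\mathbb R^{N\times d}$ uniformly among matrices with orthonormal columns. Set $\hat A=I+U(A-I)U^{\mathrm T}$ and $\hat b=Ub$. With probability at least $0.99$, both statements below hold.*

*(i) Against methods of memory size $m$ with at most $T$ loads, $3\eta$-admissible errors can force $\|\hat b-\hat Ax\|+2\eta\|x\|\ge\rho^{n+1}$ for every $n$ and every $x$ stored after $n$ products.*

*(ii) If $C\kappa^2\eta\sqrt d\le1$, GMRES reaches a residual at most $C\kappa^2\eta\sqrt d$ within $2d$ products, under any $3\eta$-admissible errors.*

This applies to the systems of Theorems 2 and 4.

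## 4 Conclusion

For linear-span methods with worst-case inexact products, storage cannot in general be replaced by a better recurrence. On matrices with enough repeated blocks, limited-memory methods are bound by the pseudospectrum, while full memory can still exploit the finite dimension. The resulting gap is exponential for SPD systems and unbounded for nonsymmetric systems.

## A Comparisons with conventional methods

### A.1 Methods covered by Definition 1

AM with $s$ vector pairs stores $b$, the current iterate, its residual and the $2s$ historical vectors. The next iterate lies in their span, and its residual takes one product. The memory size is therefore at most $2s+3$. In particular it is at most 5 for Min-AM [4] and at most 7 for the two-pair method of [5].

The class also contains CG, MINRES, and restarted or truncated GMRES. It contains BiCGStab, IDR($s$) and two-pass sketched methods, since their shadow vectors and sketches only determine scalar coefficients.

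### A.2 Proof of Proposition 1

GMRES queries orthonormal vectors $v_0=b/\|b\|,v_1,\dots$, where $v_{j+1}$ comes from orthogonalizing $a_j$ against $v_0,\dots,v_j$. Its first $n$ answers are exact products with $A+E$, where

$$E=\sum_{j<n}e_jv_j^{\mathrm T},\qquad\|E\|\le\eta\sqrt n. \tag{6}$$

The orthogonalization returns zero after some $n\le d$ products. The span of the $v_j$ is then invariant under $A+E$, and $\|(A+E)^{-1}\|\le2\kappa$. So GMRES returns $x=(A+E)^{-1}b$, and

$$\|b-Ax\|=\|Ex\|\le2\kappa\eta\sqrt d\,\|b\|.\qquad\square$$

## B Details of the basic lower bound

### B.1 Reusing discarded directions

Let $H$ be a real Hilbert space. The matrix $B$ acts on $H^\ell$ by taking linear combinations of the $\ell$ components. Let $\mathcal P_n$ denote the real polynomials of degree at most $n$.

**Lemma 1.** *Let $\tilde A$ be a bounded linear operator on $H^\ell$ with $\|\tilde A-B\|\le\eta$. Suppose that the components of $\tilde b\in H^\ell$ have the same Gram matrix as the rows of $b$. If $A=B\otimes I_w$ and $w\ge(m+1)\ell$, then $\eta$-admissible errors can force*

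$$\|b-Ax_n\|+\eta\|x_n\|\ge\min_{q\in\mathcal P_{n+1},\,q(0)=1}\|q(\tilde A)\tilde b\|\quad\text{for all }n. \tag{7}$$

*If $B$ is diagonal, it suffices that $w\ge m+1$ and that each component of $\tilde b$ has the same norm as the corresponding row of $b$.*

*Proof.* For a subspace $V\subset H^\ell$, let $S(V)\subset H$ be the span of all components of all its elements. Then $\dim S(V)\le\ell\dim V$. A linear isometry $Q:S(V)\to\mathbb R^w$, applied componentwise, preserves norms on $S(V)^\ell$ and commutes with $B$.

We maintain a subspace $\tilde W_n$ and a linear isometry $Q_n:S(\tilde W_n)\to\mathbb R^w$ such that

$$\tilde b\in\tilde W_n\subseteq\{p(\tilde A)\tilde b:p\in\mathcal P_n\},\qquad Q_n\tilde b=b,\qquad Q_n\tilde W_n=W_n. \tag{8}$$

For $n=0$, take $\tilde W_0=\mathrm{span}\{\tilde b\}$. The isometry exists because the Gram matrices agree.

Suppose that (8) holds and the method queries $y_n=Q_n\tilde y$ with $\tilde y\in\tilde W_n$. Put $V=\tilde W_n+\mathrm{span}\{\tilde A\tilde y\}$. Since $Q_n$ is injective, $\dim V\le m+1$, and so $\dim S(V)\le w$. Hence $Q_n$ extends to an isometry $Q:S(V)\to\mathbb R^w$.

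Answer with $a_n=Q\tilde A\tilde y$. This answer is admissible, because

$$\|a_n-Ay_n\|=\|Q(\tilde A-B)\tilde y\|\le\eta\|\tilde y\|=\eta\|y_n\|.$$

By (1), the method now chooses $W_{n+1}\subseteq QV$. Let $\tilde W_{n+1}$ be its preimage in $V$, and let $Q_{n+1}$ be the restriction of $Q$ to $S(\tilde W_{n+1})$. Then (8) holds for $n+1$.

Any $x_n\in W_n$ equals $Q_n\tilde x$, where $\tilde x=p(\tilde A)\tilde b\in\tilde W_n$ and $p\in\mathcal P_n$. Therefore

$$\|b-Ax_n\|=\|\tilde b-B\tilde x\|\ge\|\tilde b-\tilde A\tilde x\|-\eta\|x_n\|.$$

Taking $q(z)=1-zp(z)$ gives (7).

If $B$ is diagonal, use a separate isometry on each of the $\ell$ components. The combined map still preserves norms and commutes with $B$. Each isometry is defined on a space of dimension at most $m+1$, so the same proof applies. □

### B.2 Proof of Theorem 1

Let $\nu$ be the harmonic measure of $\Omega$ at 0, with infinity added to $\Omega$ if it is unbounded [25, Chapter 4]. This is a probability measure on $\partial\Omega\subseteq\Lambda_\eta(B)$. It exists because $\Lambda_\eta(B)$ contains a disk.

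Let $q\in\mathcal P_k$ with $q(0)=1$. The function $\log|q|-kg$ is subharmonic and bounded above in $\Omega$, and its boundary upper limits are at most $\log|q|$. Thus $-kg(0)\le\int\log|q|\,d\nu$. Jensen's inequality gives

$$\|q\|_{L^2(\nu)}\ge\rho^k. \tag{9}$$

For $z\in\Lambda_\eta(B)$, choose measurably a unit vector $v(z)\in\mathbb C^\ell$ with $\|(B-zI)v(z)\|\le\eta$. Define

$$B_z=B-(B-zI)v(z)v(z)^*.$$

Then $\|B_z-B\|\le\eta$ and $B_zv(z)=zv(z)$. In both parts we take $(\tilde AF)(z)=B_zF(z)$, and we regard complex $L^2$ spaces as real Hilbert spaces.

(i) Take $H=L^2(\nu;\mathbb C^w)$ and the constant function $\tilde b(z)=b$. Since $q(z)$ is an eigenvalue of $q(B_z)$,

$$\|q(B_z)b\|_F\ge\sigma_\ell(b)\|q(B_z)\|_F\ge\sigma_\ell(b)|q(z)|.$$

Now (7) and (9) give the claim.

(ii) Take $H=L^2(\nu;\mathbb C)$ and $\tilde b=v$. Choose $b$ with the same Gram matrix, which is possible because $w\ge\ell$. In the diagonal case, match only the row norms. Then $\|b\|=1$ and $\|q(\tilde A)\tilde b\|=\|q\|_{L^2(\nu)}$. Again (7) and (9) give the claim. □

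## C Details of the nonsymmetric case

### C.1 Proof of Theorem 2

For $\ell=2s$, let $B_{s,\kappa}$ be the weighted cyclic shift

$$(B_{s,\kappa}v)_{j+1}=\beta_jv_j,\qquad\beta_j=\begin{cases}1,&0\le j<s,\\1/\kappa,&s\le j<2s,\end{cases}$$

with indices modulo $2s$. Its singular values are 1 and $1/\kappa$.

**Lemma 2.** *If $|z|=\kappa^{-1/2}$, then $\sigma_{\min}(B_{s,\kappa}-zI)\le2\kappa^{-(s+1)/2}$.*

*Proof.* Put $v_0=1$ and $v_{j+1}=\beta_jv_j/z$ for $0\le j\le2s-2$. Then $|v_s|=\kappa^{s/2}$ and $|v_{2s-1}|=\kappa^{1/2}$. The only possibly nonzero entry of $(B_{s,\kappa}-zI)v$ is $v_{2s-1}/\kappa-z$, whose modulus is at most $2\kappa^{-1/2}$. Dividing by $\|v\|\ge\kappa^{s/2}$ proves the lemma. □

Take $s=\lceil2\log(2/\eta)/\log\kappa\rceil-1$, which is at least 2. By Lemma 2, $\Lambda_\eta(B_{s,\kappa})$ contains a circle centered at 0. Hence $\Omega$ is bounded and $\rho=1$.

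Apply Theorem 1(ii) with $w=(m+1)\ell$, followed by (2). This proves (4), and $d=4s^2(m+1)$ satisfies the stated bound. □

### C.2 Proof of Theorem 3

(i) If $\Omega$ were unbounded, it would contain a path from 0 to infinity. The minimum of $\sigma_{\min}(B-zI)$ on that path would exceed $\eta$, contradicting $\eta\ge\eta_*(B)$. So $\rho=1$, and Theorem 1(ii) with (2) gives (4).

(ii) Put $\sigma=16\eta$. There is a path from 0 to infinity on which $\sigma_{\min}(B-zI)\ge\sigma$. Choose points $z_0,\dots,z_J$ on it with

$$|z_0|\ge4,\qquad z_J=0,\qquad|z_{j+1}-z_j|\le\sigma/10.$$

Store each complex vector as two real vectors. Two real products then give a complex product with relative error at most $\eta$.

We construct procedures $S_j$ whose output $x=S_j(r)$ satisfies

$$\|r-(A-z_jI)x\|\le\tfrac14\|r\| \tag{10}$$

under all admissible errors. The choice $S_0(r)=-r/z_0$ has residual $Ar/z_0$, so it satisfies (10).

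Suppose that $S_j$ is given. By (10), its output satisfies $\|x\|\le5\|r\|/(4\sigma)$. Consequently

$$\|r-(A-z_{j+1}I)x\|\le\tfrac38\|r\|,\qquad\eta\|x\|\le\tfrac5{64}\|r\|. \tag{11}$$

The procedure $S_{j+1}$ first computes $x=S_j(r)$. It uses one product to form the inexact residual $\hat r=r-(A-z_{j+1}I)x-e$, and it returns $x+S_j(\hat r)$. Applying (11) to both calls bounds its relative residual by

$$\tfrac38\left(\tfrac38+\tfrac5{64}\right)+\tfrac5{64}=\tfrac{127}{512}<\tfrac14.$$

This completes the induction. Each level holds a bounded number of vectors, so $S_J$ has memory size $O(J)$, independently of $w$.

Finally, start from $x=0$ and repeat $x\leftarrow x+\mathrm{Re}\,S_J(b-Ax-e)$. Let $R$ and $R'$ be successive true residual norms. Since the path contains 0, we have $\kappa\eta\le1/16$, and hence

$$R'\le\tfrac14R+\tfrac54\eta\|x\|\le\tfrac{21}{64}R+\tfrac54\kappa\eta\|b\|.$$

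Thus $\limsup R\le\frac{80}{43}\kappa\eta\|b\|$. For $b\ne0$ this is less than $2\kappa\eta\|b\|$. □

## D Details of the quadratic case

### D.1 A potential estimate

Define

$$\varepsilon=\frac1{\log\kappa},\qquad\alpha=\frac12-\varepsilon,\qquad h=\frac{2\varepsilon}{\log(1/\eta)},\qquad J=\left\lceil\frac{\log(1/\eta)}h\right\rceil.$$

The assumptions of Theorem 4 give $\alpha\in[1/4,1/2]$, $\log(1/\eta)\ge4$ and $h\le1$.

Consider the grid $t_j=e^{-jh}$ for $0\le j\le J$, and note that $t_J\le\eta$. For $y\in(0,1]$, let $y^+$ be the smallest grid point with $y^+\ge y$. Using the probability measure $d\tau=\alpha y^{\alpha-1}dy$ on $(0,1]$, put

$$V(\zeta)=\int\log\frac{\max\{|\zeta-y^+|,\eta\}}{y^+}\,d\tau(y).$$

We use two classical integrals, valid for $x\ge0$:

$$\int_0^\infty\log\left|1-\frac xy\right|\alpha y^{\alpha-1}dy=\pi x^\alpha\cot\pi\alpha,\qquad\int_0^\infty\log\left(1+\frac xy\right)\alpha y^{\alpha-1}dy=\frac{\pi x^\alpha}{\sin\pi\alpha}. \tag{12}$$

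**Lemma 3.** *For every $\zeta\in\mathbb C$, $V(\zeta)\ge-9\eta^\alpha$.*

*Proof.* Projecting $\zeta$ onto $[0,1]$ does not increase its distance from any grid point. So we may assume $\zeta=x\in[0,1]$.

Let $\phi(y)=\log(\max\{|x-y|,\eta\}/y)$. We have $\phi(y)\ge\log|1-x/y|$, and the right side is nonpositive for $y\ge1$. By (12),

$$\int\phi\,d\tau\ge\pi x^\alpha\tan\pi\varepsilon\ge\pi^2\varepsilon x^\alpha. \tag{13}$$

The effect of rounding to the grid satisfies

$$\left|V(x)-\int\phi\,d\tau\right|\le\int_0^1|\phi'(t)|\,M(t)\,dt,\qquad M(t)=\tau\{y:y<t\le y^+\}.$$

We always have $M(t)\le t^\alpha$. For $t>\eta$, the set defining $M(t)$ lies in $(te^{-h},t)$, so $M(t)\le ht^\alpha/2$. Moreover, $|\phi'(t)|$ equals $1/t$ if $|t-x|<\eta$, and equals $x/(t|t-x|)$ if $|t-x|>\eta$. We split the integral into three parts.

- For $t\le\eta$, we have $|\phi'(t)|\le2/t$. The contribution is at most $2\eta^\alpha/\alpha\le8\eta^\alpha$.
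- For $t>\eta$ and $|t-x|<\eta$, the contribution is at most $(h/2)(2\eta)\eta^{\alpha-1}\le\eta^\alpha$.
- The remaining contribution vanishes if $x=0$. Otherwise, the substitution $t=xu$ bounds it by

$$\frac h2x^\alpha\int_{u>0,\ |u-1|\ge\eta}\frac{u^{\alpha-1}}{|u-1|}\,du.$$

In the last integral, the ranges $u\le1/2$, $1/2<u<2$ and $u\ge2$ contribute at most $8$, $4\log(1/\eta)$ and $3$, respectively. Their sum is at most $7\log(1/\eta)$. The third part is therefore at most $7\varepsilon x^\alpha$. Since $7<\pi^2$, combining the three bounds with (13) proves the lemma. □

### D.2 Proof of Theorem 4

Put $\mu=1/\kappa$, and let $B$ be diagonal with entries $\mu+(1-\mu)t_j$. Its size is $\ell=J+1\le\log\kappa\,\log^2(1/\eta)$.

The set $\Lambda_\eta(B)$ is the union of the closed disks of radius $\eta$ around these entries. It misses $(-\infty,0]$, so $\Omega$ is unbounded. In the variable $\zeta=(z-\mu)/(1-\mu)$, it contains the disks of radius $\eta$ around all the $t_j$.

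Thus $V(\zeta)+9\eta^\alpha$ is harmonic on $\Omega$. It is nonnegative by Lemma 3, and it equals $\log|z|+O(1)$ at infinity. The Green function is the smallest function with these properties, so $g\le V+9\eta^\alpha$.

The point $z=0$ corresponds to $\zeta=-\mu'$, where $\eta<\mu'=\mu/(1-\mu)\le2\mu$. Since $y^+\ge y$, (12) gives

$$V(-\mu')=\int\log\left(1+\frac{\mu'}{y^+}\right)d\tau\le\frac{\pi(2\mu)^\alpha}{\sin\pi\alpha}\le2\pi\mu^\alpha.$$

Using $\eta<\mu$ and $\mu^\alpha=e/\sqrt\kappa$, we obtain

$$g(0)\le\frac{(2\pi+9)e}{\sqrt\kappa}\le\frac{42}{\sqrt\kappa}.$$

The diagonal case of Theorem 1(ii), with $w=m+1$, now gives (5). □

## E Details of the stochastic case

Let $D=w\ell$, let $\Pi$ be the cyclic permutation matrix of size $D$, and let $f$ be the first coordinate vector of $\mathbb R^D$. With $B=B_{\ell/2,4}$, define

$$A=\tfrac14\Pi\oplus(B\otimes I_w),\qquad b=(f,X_0),\qquad X_0=\ell^{-1/2}(I_\ell\ \ 0).$$

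Then $\|A\|=1$, $\|A^{-1}\|=4$ and $\|b\|=\sqrt2$.

Let $\nu$ be the uniform probability measure on $|z|=1/2$. By Lemma 2, we can choose unit vectors $u_z\in\mathbb C^\ell$ measurably on this circle so that

$$\|u_z^{\mathrm T}(B-zI)\|\le2^{-\ell/2}\le\eta/w. \tag{14}$$

### E.1 A useful result

**Lemma 4.** *There are random functions $\varphi_n(z)\in\mathbb C^w$ with the following properties.*

*(i) For every $y=(y',Y)\in W_n$, there is a real polynomial $p$ such that*

$$y'=p(\Pi/4)f,\qquad u_z^{\mathrm T}Y\varphi_n(z)=p(z)\quad\text{for all }|z|=1/2. \tag{15}$$

*(ii) The norm $\|\varphi_n(z)\|$ is nondecreasing in $n$, and $\mathbb E\|\varphi_n(z)\|^2\le\ell(1+8/w)^n$.*

*Proof.* Take $\varphi_0(z)=\sqrt\ell\,(\bar u_z,0)$, which gives (15) for $b$ with $p=1$.

Suppose that the method queries $y=(y',Y)\ne0$, with polynomial $p$. A zero query needs no update. Fix $z$, condition on the past, and write $u=u_z$ and $\varphi=\varphi_n(z)$.

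The second block of the answer is $BY+\sigma G$, where $G$ is a standard Gaussian $\ell\times w$ matrix and $\sigma=\eta\|y\|/\|G\|_F$. Put

$$\xi^{\mathrm T}=u^{\mathrm T}(B-zI)Y,\qquad\gamma^{\mathrm T}=u^{\mathrm T}G.$$

Consider $\varphi$, $\xi$, and the vectors $X^{\mathrm T}u$ for $(x',X)\in W_n$. Their real and imaginary parts span a subspace of $\mathbb R^w$ of dimension at most $2m+4$. Let $P$ be the orthogonal projector onto its complement. Its rank $k$ satisfies $k-2\ge w/2$.

Define $\varphi_{n+1}(z)=\varphi+\psi$, where

$$\psi=-\frac{(\xi/\sigma+\gamma)^{\mathrm T}\varphi}{\|P\gamma\|^2}\,\overline{P\gamma}.$$

For each $z$, this is defined almost surely. We may therefore read (15) as holding for $\nu$-almost every $z$, which is all that is used below.

Since $u^{\mathrm T}X\psi=0$ for every stored $X$, the old vectors still satisfy (15). For the new answer,

$$u^{\mathrm T}(BY+\sigma G)(\varphi+\psi)=zp(z)+(\xi+\sigma\gamma)^{\mathrm T}\varphi+\sigma\gamma^{\mathrm T}\psi=zp(z).$$

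Its first block is exact, so it satisfies (15) with the polynomial $zp(z)$. Linearity proves (i).

We have $\psi\perp\varphi$, so $\|\varphi_{n+1}(z)\|^2=\|\varphi\|^2+\|\psi\|^2$. By (14), $\|\xi\|/\sigma\le\|G\|_F/w$. Hence

$$\|\psi\|^2\le\frac{2|\gamma^{\mathrm T}\varphi|^2}{\|P\gamma\|^2}+\frac{2\|\varphi\|^2}{w^2}\cdot\frac{\|G\|_F^2}{\|P\gamma\|^2}. \tag{16}$$

Splitting $u$ into real and imaginary parts shows that $\|P\gamma\|^2$ is a convex combination of two $\chi_k^2$ variables. By convexity,

$$\mathbb E\|P\gamma\|^{-2}\le\frac1{k-2}\le\frac2w.$$

The variable $\gamma^{\mathrm T}\varphi$ depends only on $G(I-P)$, so it is independent of $P\gamma$. Its second absolute moment is $\|\varphi\|^2$. The first term of (16) thus has mean at most $4\|\varphi\|^2/w$.

The ratio $\|G\|_F^2/\|P\gamma\|^2$ depends only on the direction of $G$, so it is independent of $\|G\|_F$. Its mean is therefore $(w\ell-2)\,\mathbb E\|P\gamma\|^{-2}\le2\ell$. Since $\ell\le w$, the second term of (16) also has mean at most $4\|\varphi\|^2/w$. This proves (ii). □

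### E.2 Proof of Theorem 5

Suppose that $\|b-Ax_n\|\le\|b\|/3<1/2$. Then $\|x_n\|\le4(\sqrt2+1/2)\le8$.

Let $p(z)=\sum_ip_iz^i$ be the polynomial of $x_n$ in (15). Its coefficients satisfy $|p_i|\le2^i\|p\|_{L^2(\nu)}$. The first coordinate of the residual is $1-\sum_{j\ge1}p_{jD-1}4^{-jD}$. Therefore

$$\frac12\le\sum_{j\ge1}|p_{jD-1}|4^{-jD}\le\frac{\|p\|_{L^2(\nu)}}{2(2^D-1)},$$

and so $\|p\|_{L^2(\nu)}\ge2^{D-1}$. On the other hand, (15) gives $|p(z)|\le8\|\varphi_n(z)\|$. Success at step $n$ thus implies

$$\int\|\varphi_n\|^2d\nu\ge4^D/256.$$

The integral is nondecreasing in $n$. For $n\le wD/8=d^2/(32\ell)$, Lemma 4 bounds its mean by $\ell e^D$. By Markov's inequality, the probability of success up to that time is at most

$$256\,\ell\,(e/4)^D\le256\,\ell\,e^{-d/6}.\qquad\square$$

## F Details of the methods with auxiliary vectors

*Proof of Theorem 6.* Write $U=Z(Z^{\mathrm T}Z)^{-1/2}$ with $Z$ standard Gaussian. For a standard Gaussian $k\times d$ matrix, each of the events

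$$\sigma_{\max}>\sqrt k+\sqrt d+t,\qquad\sigma_{\min}<\sqrt k-\sqrt d-t$$

has probability at most $e^{-t^2/2}$ [27].

There are at most $|\mathcal D|^T$ spans of $T$ elements of $\mathcal D$. Apply the first bound to the projection of $Z$ onto each span, with $t=\sqrt{2T\log|\mathcal D|}+4$. Apply the second bound to $Z$, with $t=4$. For large enough $C$, it follows with probability at least $1-2e^{-8}$ that

$$\|U^{\mathrm T}s\|\le\eta\|s\|\quad\text{for every }s\text{ in any such span}. \tag{17}$$

(i) Under (17), each stored vector decomposes uniquely as $y=Uh+s$, with $s$ in the span of the vectors loaded so far. Moreover,

$$\|y\|^2\ge(1-\eta)(\|h\|^2+\|s\|^2).$$

The parts $h$ form a subspace of dimension at most $m$ that contains $b$. A load can only shrink this subspace, which in Lemma 1 amounts to restricting $Q_n$.

Answer the query $y$ with $U(Ah+e)+s$, where $e$ is chosen by the rule of Theorem 1(ii). The parts $h$ then evolve as in Definition 1. Since $\hat Ay=UAh+s+U(A-I)U^{\mathrm T}s$, the error of the answer is at most

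$$\eta\|h\|+2\eta\|s\|\le3\eta\|y\|.$$

For a stored vector $x=Uh+s$, applying $U^{\mathrm T}$ to the residual and using (3) gives

$$\|\hat b-\hat Ax\|\ge\|b-Ah\|-\eta\|s\|\ge\rho^{n+1}-\eta(\|h\|+\|s\|)\ge\rho^{n+1}-2\eta\|x\|.$$

(ii) We follow the determinant argument of Moret [26]. Put $n=2d$ and $\delta=3\eta\sqrt{2d}$. For large enough $C$, we have $12\kappa^2\delta\le1$.

By (6), the run is exact GMRES for a matrix $A'$ with $\|A'-\hat A\|\le\delta$. Hence $\sigma_{\min}(A')\ge1/(2\kappa)$. The first $d$ singular values of $A'-I$ are at most 3, and the others are at most $\delta$.

If the Arnoldi process terminates, the residual for $A'$ is zero. Otherwise, let $\bar H$ be its $(n+1)\times n$ Hessenberg matrix. The residual norm is the distance from the first coordinate vector to the range of $\bar H$, namely

$$\frac{\prod_j|\bar H_{j+1,j}|}{\det(\bar H^{\mathrm T}\bar H)^{1/2}}.$$

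The denominator is at least $(2\kappa)^{-2d}$. The numerator is the absolute determinant of the triangular matrix

$$(v_1,\dots,v_n)^{\mathrm T}(A'-I)(v_0,\dots,v_{n-1}),$$

so it is at most $3^d\delta^d$. The residual for $A'$ is therefore at most $(12\kappa^2\delta)^d\le12\kappa^2\delta$.

Since $A'x$ is an orthogonal projection of $\hat b$, we have $\|x\|\le2\kappa$. The true residual is thus at most $12\kappa^2\delta+2\kappa\delta\le14\kappa^2\delta$. □

## G Limitations

The lower bounds apply to methods that build vectors by linear combination, with the extension in Theorem 6. They do not cover coordinatewise compression of stored vectors or additional preconditioning operators. The nonsymmetric results also exclude products with $A^{\mathrm T}$, which would give access to the normal equations.

Except in Theorem 5, the errors are worst-case and may depend on the stored subspace. In all our results, repeating a query may produce a different error. The theorems therefore limit what can be guaranteed from a normwise error bound. They do not assert that a particular floating-point implementation, or one fixed nonlinear map, produces these errors.

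Finally, Theorem 3(ii) establishes solvability with bounded memory, but its method may use exponentially many products in $J$.
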